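# How Good Are Worst-Case Scenarios? Dimension-Free Guarantees for Quadratic Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khademi and Marandi rewrite a quadratic optimization (QO) problem as an adjustable robust optimization (ARO) problem and use the worst-case scenarios of an optimal decision rule as starting points for local search. We ask how good these points must be. We consider a polytope $\{x\ge0: Ax=b\}$ with $m$ equations and $n$ variables, their affine rule, and the scenarios given by the dual multipliers of that rule. The *gain* of a feasible point is the fraction of the objective range by which it improves on the worst feasible point. If one conditional gradient step is taken from the scenarios before the best point is selected, we prove that the gain is at least $2/(5m+2)$ for every quadratic objective, regardless of $n$. Under the exponential time hypothesis, no polynomial-time algorithm guarantees gain $m^{-(1-\epsilon)}$ for any fixed $\epsilon>0$. Without the extra step, the worst-case gain is of exact order $1/m$ for concave objectives, while for indefinite objectives it can tend to zero with $m=2$. Finally, for rational data and integers $1\le r\le m$, a different set of scenarios gives gain at least $r/(14m)$ in time $n^{O(r)}$ times a polynomial in the input size.

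**Key words:** Quadratic Optimization, Adjustable Robust Optimization, Affine Decision Rule, Worst-Case Scenario, Approximation Algorithm

## 1. Introduction

Many problems in finance, graph theory, and constraint satisfaction ask for the minimum of a non-convex quadratic function under linear constraints. We study the QO problem

$$\min_{x\in\mathcal X}\ f(x):=x^\top Qx+c^\top x,\qquad \mathcal X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},\tag{QO}$$

where $Q$ is symmetric, $A\in\mathbb R^{m\times n}$, and $\mathcal X$ is non-empty and compact. After removing redundant rows and variables that vanish on $\mathcal X$, we may assume that $A$ has rank $m$ and that $\mathcal X$ contains a positive point. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\mathcal X$, and assume $R:=f_{\max}-f_{\min}>0$. Since (QO) is NP-hard (Pardalos and Vavasis 1991), one looks for feasible points with a large value of

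$$\operatorname{gain}(x):=\frac{f_{\max}-f(x)}{R}.$$

A point with gain $\theta$ is a $(1-\theta)$-approximate solution in the sense of Bellare and Rogaway (1995).

For general polytopes, the best polynomial-time guarantee that we know of is a gain of order $1/d^2$, where $d=n-m$ is the dimension. It comes from optimizing over an inscribed ellipsoid (Ye 1992, Vavasis 1993). More is known for special classes. A constant gain is achievable over a box (Ye 1999), and any fixed gain below one is achievable over a simplex (Bomze and De Klerk 2002). Brieden et al. (2001) give dimension-dependent bounds for norm maximization.

Another research direction constructs solutions through ARO. Hadjiyiannis et al. (2011) proposed to use the worst-case scenarios of an optimal affine decision rule, and Postek and den Hertog (2016) obtain such scenarios from dual multipliers. Zhen et al. (2022) and Selvi et al. (2022) use worst-case scenarios in bi-linear optimization and convex maximization. Khademi and Marandi extend the approach to (QO). Their ARO-QO Algorithm selects the scenario with the best objective value and improves it by the mountain climbing procedure of Konno (1976). It performs well in their experiments, but no guarantee is given for its output.

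Existing analyses mostly concern the bound that an affine rule provides, in terms of the dimension or geometry of the uncertainty set (Bertsimas and Goyal 2012, Bertsimas and Bidkhori 2015). El Housni et al. (2021) obtain polylogarithmic factors for a bi-linear problem over packing polytopes. Closest to our results is the case of a product of $m$ simplices. There, a factor of order $m$ is known, both for constraint satisfaction (Dinur and Manurangsi 2018) and for non-signalling strategies in two-player games (Amr Rey et al. 2020). The usual argument changes one simplex while keeping the others fixed, which is impossible when the equations are coupled.

In this paper, we make four contributions. The first three concern the affine version of the ARO-QO Algorithm, with the scenarios taken from the dual multipliers.

First, we add one conditional gradient step (Frank and Wolfe 1956) from the scenarios, before the selection. For every instance of (QO), the gain is then at least $2/(5\mu+2)$, where $\mu:=\min\{m,\,n-m+2\}$. This improves the order $1/d^2$ to $1/\min\{m,d\}$, using only linear optimization.

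Second, we analyze the algorithm without this step. For concave objectives, its gain is at least $1/(786m)$. For indefinite objectives, it has no positive guarantee in terms of $m$ alone.

Third, we show that the order $1/m$ is tight for both versions, already on concave instances. Under the exponential time hypothesis (ETH), no polynomial-time algorithm improves the exponent of $m$ for general (QO).

Finally, for rational data and integers $1\le r\le m$, we construct $n^{O(r)}$ scenarios from $A$ and $b$ alone. For every quadratic objective, they lead to gain at least $r/(14m)$.

Section 2 describes the scenarios, and Section 3 proves the guarantees. Section 4 presents the method with more scenarios. Section 5 gives the worst-case instances, and Section 6 concludes. The paper contains no numerical experiments.

### 1.1. Notation

We write $A^j$ for the $j$-th column of a matrix $A$, $e$ for the all-ones vector, and $e_i$ for the $i$-th unit vector. The trace inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_F$. For $P\succeq0$, we put $\|x\|_P=(x^\top Px)^{1/2}$. The *range* of a function on a compact set is its maximum minus its minimum. The bi-affine form of $f$ is

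$$B(x,y):=x^\top Qy+\tfrac12c^\top(x+y)=2f\left(\tfrac{x+y}2\right)-\tfrac12f(x)-\tfrac12f(y).\tag{1}$$

## 2. Worst-Case Scenarios of the Affine Decision Rule

Let $Q=Q^++Q^-$ with $Q^+,-Q^-\succeq0$. Khademi and Marandi show that $f_{\min}$ is the largest $\tau$ such that, for every $x\in\mathcal X$, some $(u_x,w_x)$ satisfies

$$\tfrac12x^\top Q^+x+\tfrac12c^\top x-\tfrac12u_x^\top Q^+u_x+b^\top w_x\ge\tau,\qquad A^\top w_x-Q^+u_x\le Q^-x+\tfrac12c.$$

The affine rule in their Section 5.3 sets $u_x=x$ and $w_x=z+Zx$. The splitting then cancels, and we obtain

$$\max_{\tau,z,Z}\left\{\tau\ \middle|\ \begin{array}{ll}s_0(x):=\frac12c^\top x+b^\top(z+Zx)-\tau\ge0,&\forall x\in\mathcal X\\ s(x):=Qx+\frac12c-A^\top(z+Zx)\ge0,&\forall x\in\mathcal X\end{array}\right\}.\tag{AFF}$$

For concave $f$ and $Q^+=0$, this is their full affine rule. The dual of (AFF) is the reformulation-linearization relaxation

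$$\min_{\bar x,\ \gamma=\gamma^\top}\left\{\langle Q,\gamma\rangle+c^\top\bar x:\ A\bar x=b,\ A\gamma=b\bar x^\top,\ \bar x\ge0,\ \gamma\ge0\right\}.\tag{RLT}$$

For a feasible pair $(\bar x,\gamma)$, let $J=\{i:\bar x_i>0\}$ and define the *scenarios*

$$x^0:=\bar x,\qquad x^i:=\gamma^i/\bar x_i\quad(i\in J).\tag{2}$$

They belong to $\mathcal X$. If $i\notin J$, then $A\gamma^i=0$ and $\gamma^i\ge0$, so compactness gives $\gamma^i=0$. Hence the feasible set of (RLT) is compact and, by symmetry, all scenarios are supported on $J$. Let LB be the optimal value of (RLT). Taking $\gamma=\bar x\bar x^\top$ shows that $\mathrm{LB}\le f_{\min}$.

The next proposition restates a known duality (Ardestani-Jaafari and Delage 2021, Zhen et al. 2022; see also Theorem 3 of Khademi and Marandi).

**PROPOSITION 1.** *The optimal value of (AFF) is LB. For any optimal solutions of (AFF) and (RLT), the point $x^i$ minimizes $s_i$ over $\mathcal X$ for every $i\in J\cup\{0\}$.*

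*Proof.* For feasible solutions of the two problems, the equation $A\gamma=b\bar x^\top$ gives

$$\langle Q,\gamma\rangle+c^\top\bar x-\tau=s_0(x^0)+\sum_{i\in J}\bar x_is_i(x^i)\ge0.\tag{3}$$

It suffices to impose the constraints of (AFF) at the vertices of $\mathcal X$. The resulting linear problem is bounded by (3). It is feasible because compactness provides $\pi$ with $A^\top\pi>0$.

View its optimal multipliers as measures $\nu_0,\dots,\nu_n$ on the vertices. Let $x$ be the first moment of $\nu_0$, and let $y_i$ and $\Gamma^i$ be the mass and first moment of $\nu_i$. Then $A\Gamma=by^\top$. Dual feasibility says that $\nu_0$ has mass one, $Ay=b$, and $A\Gamma^\top=bx^\top$. The dual value is $\langle Q,\Gamma\rangle+\frac12c^\top(x+y)$. Thus $\bar x=\frac12(x+y)$ and $\gamma=\frac12(\Gamma+\Gamma^\top)$ are feasible for (RLT) with the same value. The optimal values therefore agree, and at optimality every slack in (3) is zero. □

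A constraint may have several worst-case scenarios. From now on, $(\bar x,\gamma)$ is any optimal solution of (RLT), and we use the scenarios (2).

A mountain climbing iteration replaces $x$ by a minimizer over $y\in\mathcal X$ of the convex function

$$f(y)-(y-x)^\top Q^-(y-x).\tag{4}$$

This function majorizes $f$ and has the same value and gradient at $y=x$. In particular, the iteration never increases $f$.

**Algorithm 1** Scenario-Based Upper Bound

- **(Step 1)** Solve (RLT).
- **(Step 2)** Take the scenarios (2) as candidates.
- **(Step 3)** For each $i\in J$, compute $y^i\in\arg\min_{y\in\mathcal X}B(x^i,y)$. Add a minimizer of $f$ on the segment $[x^i,y^i]$ to the candidates.
- **(Step 4)** Select a candidate with the smallest value of $f$.
- **(Step 5)** Apply any number of mountain climbing iterations to it.

**Output:** The final point $\hat x$ and $\mathrm{UB}:=f(\hat x)$.

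Without Step 3, this is the affine ARO-QO Algorithm with the scenarios (2). For rational data, Steps 1–4 take polynomial time.

## 3. Approximation Guarantees

### 3.1. General Quadratic Optimization

We need a substitute for changing one simplex at a time. It comes from Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Lindenstrauss and Tzafriri 1977, Proposition 1.c.3). Recall that $\mu=\min\{m,n-m+2\}$.

**LEMMA 1.** *Let $\bar x\in\mathcal X$ have support $J$. There are points $p^i\in\mathcal X$ and weights $\omega_i\ge0$, $i\in J$, such that $\sum_i\omega_i\le\mu$ and*

$$y-\bar x=\sum_{i\in J}\omega_i\frac{y_i}{\bar x_i}(p^i-\bar x)\tag{5}$$

*for every $y\in\mathcal X$ supported on $J$.*

*Proof.* Identify $\mathbb R^J$ with the vectors supported on $J$, and let $e$ be its all-ones vector. Put $D=\operatorname{Diag}(\bar x)$ and

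$$V=\{t\in\mathbb R^J: ADt\in\operatorname{span}\{b\}\}.$$

Since $b\ne0$, the equation $ADt=\beta(t)b$ defines a linear function $\beta$ on $V$. We have $e\in V$ and $\beta(e)=1$. Moreover, $\dim V\le n-m+1$, and the orthogonal complement of $V$ in $\mathbb R^J$ has $\dim V^\perp\le m-1$.

We first construct $a^i\in V$ and $\sigma_i\ge0$ such that

$$a^i\ge-\sigma_ie,\qquad\sum_i\sigma_i\le\mu-1,\qquad\sum_it_ia^i=t\quad\forall t\in V.\tag{6}$$

Let $k=\min\{\dim V^\perp,\dim V\}\le\mu-1$. Apply Auerbach's lemma to whichever of $(V^\perp,\|\cdot\|_1)$ and $(V,\|\cdot\|_\infty)$ has dimension $k$, and extend the coordinate functionals to $\mathbb R^J$ by the Hahn–Banach theorem. This gives biorthogonal vectors $g^1,\dots,g^k$ and $h^1,\dots,h^k$ with $\|g^l\|_1=\|h^l\|_\infty=1$.

In the first case, the $g^l$ form a basis of $V^\perp$, and we set $a^i=e_i-\sum_lg^l_ih^l$. In the second case, the $h^l$ form a basis of $V$, and we set $a^i=\sum_lg^l_ih^l$. In both cases, $a^i\in V$ and (6) holds with $\sigma_i=\sum_l|g^l_i|$.

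Now let $q^i=a^i+\sigma_ie\ge0$ and $\omega_i=\beta(q^i)$. If $q^i\ne0$, then $\omega_i>0$, since otherwise $D(q^i-\omega_ie)$ would be a non-zero recession direction of $\mathcal X$. In this case, set $p^i=Dq^i/\omega_i\in\mathcal X$. If $q^i=0$, set $p^i=\bar x$.

For $t_i=y_i/\bar x_i$, (6) gives $\sum_it_iq^i=t+(\sigma^\top t)e$. Applying $D$ and $\beta$ yields

$$\sum_it_i\omega_ip^i=y+(\sigma^\top t)\bar x,\qquad\sum_it_i\omega_i=1+\sigma^\top t.$$

These equations imply (5). For $y=\bar x$, the second one gives $\sum_i\omega_i\le\mu$. □

The points $p^i$ are used only in the analysis. The algorithm does not compute them.

**THEOREM 1.** *For every instance of (QO), Algorithm 1 satisfies*

$$\mathrm{UB}-\mathrm{LB}\le\frac{5\mu}2\,(f_{\max}-\mathrm{UB}).$$

*Consequently, $\operatorname{gain}(\hat x)\ge2/(5\mu+2)\ge2/(5m+2)$.*

*Proof.* Taking $y=\bar x$ in (5) gives $\sum_i\omega_i(p^i-\bar x)=0$. Next, take $y=x^j$ for $j\in J$ and multiply by $\bar x_j$. By the symmetry of $\gamma$, we have $\bar x_jx^j_i/\bar x_i=x^i_j$. We thus obtain the $j$-th column of the identity

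$$\gamma-\bar x\bar x^\top=\sum_{i\in J}\omega_i(p^i-\bar x)(x^i)^\top.$$

The columns outside $J$ vanish on both sides. Taking the inner product with $Q$, and using $\sum_i\omega_ic^\top(p^i-\bar x)=0$, we get

$$f(\bar x)-\mathrm{LB}=\sum_{i\in J}\omega_i\left[B(x^i,\bar x)-B(x^i,p^i)\right].\tag{7}$$

By the choice of $y^i$ and by (1), each bracket is at most

$$B(x^i,\bar x)-B(x^i,y^i)=2\left[f\left(\tfrac{x^i+\bar x}2\right)-f\left(\tfrac{x^i+y^i}2\right)\right]+\tfrac12\left[f(y^i)-f(\bar x)\right].$$

Both $f(\bar x)$ and $f(\frac{x^i+y^i}2)$ are at least UB, so this expression is at most $\frac52(f_{\max}-\mathrm{UB})$. The first claim now follows from (7) and $\mathrm{UB}\le f(\bar x)$. The second follows from

$$R\le f_{\max}-\mathrm{LB}\le\left(1+\tfrac{5\mu}2\right)(f_{\max}-\mathrm{UB}).\qquad\square$$

### 3.2. Concave Quadratic Minimization

For concave $f$, one of the scenarios is already good, so Step 3 is not needed. To prove this, we use a second family of feasible directions, together with a potential that measures how much room a point leaves for further moves. The same tool is used in Section 4.

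For $p\ge0$, define

$$\Phi(p):=\inf\Big\{\sum_{j=1}^np_j\|HA^j\|_2-\ln|\det H|:\ H\in\mathbb R^{m\times m}\text{ invertible}\Big\}.$$

This is the variational problem behind the change of density of Lewis (1978). The function $\Phi$ is non-decreasing and upper semi-continuous, and $\Phi(tp)=\Phi(p)+m\ln t$ for $t>0$. If the columns $A^j$ with $p_j>0$ span $\mathbb R^m$, then the sum is a norm in $H$ and the infimum is attained. Otherwise, $\Phi(p)=-\infty$.

Fix $p\in\mathcal X$ with $\Phi(p)>-\infty$, and let $H$ be a minimizer. By compactness, no column of $A$ is zero. Put $\rho_j=\|HA^j\|_2$ and $v_j=HA^j/\rho_j$. The first-order condition for $H$, and its trace, are

$$\sum_jp_j\rho_jv_jv_j^\top=I_m,\qquad\rho^\top p=m.\tag{8}$$

We define the *directions at $p$* by

$$d^i:=\frac{e_i}{\rho_i}-\sum_jp_j(v_j^\top v_i)e_j\quad(i=1,\dots,n),\qquad d^0:=-\frac1{2m}\sum_{i=1}^np_i\rho_id^i.$$

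The log-determinant estimate below is of the kind used for exchange steps in optimal design (Fedorov 1972).

**LEMMA 2.** *Let $p\in\mathcal X$ with $\Phi(p)>-\infty$.*

*(a) We have $Ad^i=0$ and $d^i\ge-p$ for $i=0,\dots,n$. Moreover, $t=\sum_{i=1}^n\rho_it_id^i$ whenever $At=0$.*

*(b) For $y\in\mathcal X$, put $\lambda_0=2m$, $\lambda_i=\rho_iy_i$ for $i\ge1$, and $\Lambda=\sum_{i=0}^n\lambda_i$. Then*

$$\sum_{i=0}^n\lambda_id^i=y-p,\qquad\sum_{i=0}^n\lambda_i\left[\Phi(p+\tfrac18d^i)-\Phi(p)\right]\ge\frac{\Lambda-6m}{16}.$$

*Proof.* (a) For $i\ge1$, (8) gives $HAd^i=v_i-\sum_jp_j\rho_jv_jv_j^\top v_i=0$. Also, $d^i\ge-p$ because $|v_j^\top v_i|\le1$. It follows that $Ad^0=0$, and

$$|d^0_j|=\frac{p_j}{2m}\Big|1-\sum_ip_i\rho_iv_j^\top v_i\Big|\le\frac{1+m}{2m}\,p_j\le p_j.$$

Finally, $\sum_i\rho_it_id^i=t-\sum_jp_j(v_j^\top HAt)e_j$, which equals $t$ when $At=0$.

(b) The identity follows from (a) with $t=y-p$. For the inequality, put $E_i=\sum_jd^i_j\rho_jv_jv_j^\top$. Then $\operatorname{tr}E_i=\rho^\top d^i$, and $E_i\succeq-I_m$ by (a) and (8). For $i\ge1$,

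$$E_i=v_iv_i^\top-\sum_jp_j\rho_j(v_j^\top v_i)v_jv_j^\top.$$

For any matrix $N$, the Cauchy–Schwarz inequality and (8) give

$$\sum_jp_j\rho_j(v_j^\top v_i)\,v_j^\top Nv_j\le\Big(\sum_jp_j\rho_j(v_j^\top v_i)^2\Big)^{1/2}\Big(\sum_jp_j\rho_j\|Nv_j\|_2^2\Big)^{1/2}=\|N\|_F.$$

Hence $\|E_i\|_F\le2$. This also holds for $i=0$, since $-2E_0$ is a convex combination of $E_1,\dots,E_n$.

Let $M=I_m+E_i/8\succ0$. Every invertible matrix has the form $OGH$ with $O$ orthogonal and $G\succ0$. Since $\|Gv_j\|_2\ge v_j^\top Gv_j$ and $\Phi(p)=m-\ln|\det H|$, we have

$$\Phi(p+\tfrac18d^i)\ge\inf_{G\succ0}\{\operatorname{tr}(GM)-\ln\det G\}-\ln|\det H|=\Phi(p)+\ln\det M.$$

The inequality $\ln(1+t)\ge t-t^2$, valid for $t\ge-\frac12$, gives $\ln\det M\ge\frac18\rho^\top d^i-\frac1{16}$. Multiply by $\lambda_i$, sum over $i$, and use $\rho^\top(y-p)=\Lambda-3m$. □

**THEOREM 2.** *If $Q\preceq0$, then one of the scenarios (2) has gain at least $1/(786m)$. Hence so does the output of Algorithm 1 without Step 3.*

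*Proof.* Let $P=-Q$, and let $x^\circ$ maximize $f$ over $\mathcal X$. By first-order optimality,

$$\|x-x^\circ\|_P^2\le f_{\max}-f(x)\le R\qquad\forall x\in\mathcal X.\tag{9}$$

Let $\eta$ be the largest value of $f_{\max}-f(x^i)$ over $i\in J\cup\{0\}$. By (9), $\|x^i-\bar x\|_P\le2\sqrt\eta$.

Choose $p\in\mathcal X$ to maximize $\Psi(p):=\Phi(p)+\frac mR\|p-x^\circ\|_P^2$. A maximizer exists by upper semi-continuity, and $\Phi(p)>-\infty$ because $\mathcal X$ contains a positive point. Apply Lemma 2(b) with $y=\bar x$, and put $S=\sum_i\lambda_i\|d^i\|_P^2$. The points $p+d^i/8$ are feasible, so

$$0\ge\sum_i\lambda_i\left[\Psi(p+\tfrac18d^i)-\Psi(p)\right]\ge\frac{\Lambda-6m}{16}+\frac mR\left[\frac14(p-x^\circ)^\top P(\bar x-p)+\frac S{64}\right].$$

By (9), $(p-x^\circ)^\top P(\bar x-p)\ge-2R$. Therefore $4\Lambda+mS/R\le56m$, which implies $\Lambda S\le196mR$. The Cauchy–Schwarz inequality now gives

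$$\sum_i\lambda_i\|d^i\|_P\le14\sqrt{mR}.$$

The columns of $\gamma-\bar x\bar x^\top$ lie in the kernel of $A$. Its $i$-th row is $\bar x_i(x^i-\bar x)^\top$ for $i\in J$ and zero otherwise. By Lemma 2(a), this matrix equals $\sum_{i\in J}\lambda_id^i(x^i-\bar x)^\top$. Thus

$$f(\bar x)-\mathrm{LB}=\sum_{i\in J}\lambda_i(x^i-\bar x)^\top Pd^i\le28\sqrt{m\eta R}\le\tfrac12R+392m\eta.$$

Since $R\le f_{\max}-\mathrm{LB}\le\eta+f(\bar x)-\mathrm{LB}$, we conclude that $R\le(784m+2)\eta$. □

## 4. A Solution Method with More Scenarios

Algorithm 1 uses at most $n+1$ scenarios. In this section, we take repeated steps along the directions of Lemma 2 to obtain a larger set that does not depend on the objective.

**Algorithm 2** Scenario Tree

**Input:** Rational $A$ and $b$, and an integer $1\le r\le m$.

- **(Step 1)** For each $j$, maximize $x_j$ over $\mathcal X$. Take the average of these $n$ maximizers as the root.
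- **(Step 2)** Build a tree of depth $128r$. A node $p$ has one child for each direction $d^0,\dots,d^n$ at $p$. With $q=p+d^i/8$, this child is a rational point $p'\in\mathcal X$ satisfying $|p'_j-q_j|\le q_j/(500m)$ for all $j$.
- **(Step 3)** Evaluate $\Phi$ at all nodes with error at most $1/8$. If a computed value exceeds that of the root by more than $3/4$, make this node the root and return to Step 2.

**Output:** The set $\mathcal W$ of nodes of the last tree.

**THEOREM 3.** *Let the data be rational, and let $1\le r\le m$ be an integer. Algorithm 2 runs in time $n^{O(r)}$ times a polynomial in the input size, and $|\mathcal W|\le(n+2)^{128r}$. Moreover:*

*(a) The range of every affine function on $\mathcal W$ is at least $r/(4m)$ times its range on $\mathcal X$.*

*(b) For $x\in\mathcal W$, let $y^-(x)$ minimize and $y^+(x)$ maximize $B(x,\cdot)$ over $\mathcal X$. One of the points $x$, $y^+(x)$, and $\frac12(x+y^-(x))$, with $x\in\mathcal W$, has gain at least $r/(14m)$.*

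*Proof.* The first root $p$ is positive, and $x\le np$ for all $x\in\mathcal X$. Hence $\Phi\le\Phi(p)+m\ln n$ on $\mathcal X$. Each child is at least half of its parent in every coordinate, so all nodes are positive and Lemma 2 applies to them. Each restart increases the value of $\Phi$ at the root by at least $1/2$, so there are at most $2m\ln n$ restarts. Appendix A shows that each node takes polynomial time. At termination, the root $p^0$ satisfies

$$\Phi(p)\le\Phi(p^0)+1\qquad\forall p\in\mathcal W.\tag{10}$$

(a) Let $\ell$ be affine with range one on $\mathcal X$. After changing its sign if necessary, there is $y\in\mathcal X$ with $\ell(y)-\ell(p^0)\ge1/2$. Suppose that the range of $\ell$ on $\mathcal W$ is less than $r/(4m)$. Then $\ell(y)-\ell(p)\ge1/4$ at every node $p$. For $\Psi:=\Phi+12m\ell$, Lemma 2(b) gives

$$\sum_i\lambda_i\left[\Psi(p+\tfrac18d^i)-\Psi(p)\right]\ge\frac{\Lambda-6m}{16}+\frac{12m}{32}=\frac\Lambda{16}.$$

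So some $q=p+d^i/8$ has $\Psi(q)\ge\Psi(p)+1/16$.

If $p$ is not a leaf, let $p'$ be the corresponding child, and put $\delta=1/(500m)$. Since $p'\ge(1-\delta)q$, we have $\Phi(p')\ge\Phi(q)-2m\delta$. Since $q+(p'-q)/\delta\in\mathcal X$, we have $\ell(p')\ge\ell(q)-\delta$. Therefore

$$\Psi(p')\ge\Psi(p)+\tfrac1{16}-14m\delta\ge\Psi(p)+\tfrac1{32}.$$

Following such children from the root, we reach a leaf $p$ with $\Psi(p)-\Psi(p^0)\ge4r$. However, (10) and our supposition give $\Psi(p)-\Psi(p^0)<1+3r\le4r$, a contradiction.

(b) Let $f_{\max}-\eta$ be the smallest value of $f$ at the listed points. By (1), for all $x\in\mathcal W$ and $y\in\mathcal X$,

$$f_{\max}-2\eta\le B(x,y^-(x))\le B(x,y)\le B(x,y^+(x))\le f_{\max}+\eta.$$

Let $x^*$ solve (QO). The affine function $B(\cdot,x^*)$ has range at most $3\eta$ on $\mathcal W$. By (a), its range on $\mathcal X$ is at most $12m\eta/r$. Hence

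$$f_{\min}=B(x^*,x^*)\ge f_{\max}-2\eta-12m\eta/r,$$

so $R\le14m\eta/r$. □

**REMARK 1.** Approximating a convex body by a polytope with few vertices is a classical problem. Barvinok (2014) gives bounds in terms of the dimension. The factor in part (a) depends on the number of equations instead. Appendix B shows that, for (a), the size $n^{O(r)}$ is optimal up to the constant in the exponent. □

## 5. Worst-Case Instances

### 5.1. Concave Quadratic Minimization

The next proposition shows that Theorems 1 and 2 have the correct order in $m$.

**PROPOSITION 2.** *For every even $m\ge4$, there is a concave instance with $m$ equations on which Algorithm 1 has gain less than $5/(2m)$. This holds with or without Step 3, and for every splitting in Step 5.*

*Proof.* Write $\xi=(\alpha_1,\beta_1,\dots,\alpha_{m/2},\beta_{m/2})\in[-1,1]^m$. In standard form, the variables are $x_j^\pm=(1\pm\xi_j)/2$, with the $m$ equations $x_j^++x_j^-=1$. Let

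$$f=-\xi^\top P\xi:=-\sum_k(\alpha_k+\beta_k)^2-\frac{\sigma^2}{m^2},\qquad\sigma:=\sum_k(\alpha_k-\beta_k).$$

Then $f_{\max}=0$ and $f_{\min}\le-2m$. In these coordinates, (RLT) maximizes $\langle P,\Gamma\rangle$ over $\bar\xi$ and symmetric $\Gamma$, subject to

$$1+s\bar\xi_i+t\bar\xi_j+st\,\Gamma_{ij}\ge0\qquad\forall i,j,\quad s,t\in\{-1,1\}.$$

These constraints imply $|\Gamma_{ij}|\le1$, and they force $\bar\xi_i=\Gamma_{ij}\bar\xi_j$ when $|\Gamma_{ij}|=1$. No entry of $P$ is zero, and $(\bar\xi,\Gamma)=(0,\operatorname{sign}P)$ is feasible. So every optimal solution has $\Gamma=\operatorname{sign}P$. For $k\ne l$, this forces $\bar\alpha_k=\bar\beta_k$, $\bar\alpha_k=\bar\alpha_l$, and $\bar\beta_k=-\bar\alpha_l$. Hence $\bar\xi=0$.

The scenario $x^0$ thus has gain zero. The other scenarios are the columns of $\pm\operatorname{sign}P$. In such a scenario $\xi$, one pair equals $\pm(1,1)$, and the remaining pairs all equal $(1,-1)$ or all equal $(-1,1)$. Therefore $|\sigma|=m-2$ and $-5<f<0$.

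The $k$-th pair of $P\xi$ is $(\alpha_k+\beta_k)(1,1)+\sigma m^{-2}(1,-1)$, so $\xi_j(P\xi)_j>0$ for all $j$. Hence $\xi$ is the unique minimizer of the linearization of $f$ at $\xi$. It is therefore also the unique minimizer of (4). Neither Step 3 nor Step 5 moves it. □

### 5.2. General Quadratic Optimization

For indefinite objectives, Step 3 cannot be omitted.

**PROPOSITION 3.** *For every $n\ge8$ divisible by four, there is an instance with $m=2$ in which all scenarios (2) have gain at most $4/n$. For every splitting with $Q^+\succ0$, so does the output of Algorithm 1 without Step 3.*

*Proof.* Take indices modulo $n$, and let $f(x)=-2\sum_jx_jx_{j+1}$. Divide the indices into two blocks, with $j\equiv0,1$ and $j\equiv2,3\pmod4$, and require each block of variables to sum to one. Then $f_{\max}=0$ and $f_{\min}\le f(e_1+e_2)=-2$.

In (RLT), the entries of $\gamma$ sum to four. So the objective is at least $-4$, with equality exactly when $\gamma$ is supported on neighboring indices. Column $j$ has mass $\bar x_j$ in each block, and $j$ has one neighbor in each block. Equality therefore means that $\gamma^j=\bar x_j(e_{j-1}+e_{j+1})$ for all $j$. This matrix is symmetric exactly when $\bar x=\frac2ne$, so the optimal solution is unique.

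We have $f(x^j)=f(e_{j-1}+e_{j+1})=0$ for $j=1,\dots,n$, while $f(\bar x)=-8/n$. Thus Step 4 selects $\bar x$. The gradient of $f$ at $\bar x$ is a multiple of $e$, and $e^\top x$ is constant on $\mathcal X$. Since $Q^+\succ0$, the point $\bar x$ is the unique minimizer of (4). □

Our last result applies to all algorithms. A 2-CSP consists of a graph, an alphabet $\Sigma$, and a relation $C_{uv}\subseteq\Sigma^2$ for each edge $uv$. The goal is to label the vertices so as to satisfy as many relations as possible. Dinur and Manurangsi (2018) prove that, under ETH and for any fixed $\epsilon>0$, no polynomial-time algorithm approximates 2-CSPs with $m$ vertices within a factor $m^{1-\epsilon}$. Here the alphabet is part of the input. A standard encoding transfers their theorem to (QO).

**PROPOSITION 4.** *Assume ETH, and fix $\epsilon>0$. No polynomial-time algorithm returns a point with gain at least $m^{-(1-\epsilon)}$ for every rational instance of (QO).*

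*Proof.* Given a 2-CSP with $m$ vertices, add a label that occurs in no relation. Use variables $x_{va}\ge0$ with the $m$ equations $\sum_ax_{va}=1$, and let

$$f(x)=-\sum_{uv}\ \sum_{(a,a')\in C_{uv}}x_{ua}x_{va'}.$$

Then $f_{\max}=0$. Since $f$ is affine in each block, any feasible point can be rounded to a labeling, one block at a time, without increasing $f$. Replacing the added label by any original label loses nothing. Hence $-f_{\min}$ is the optimum of the 2-CSP, and a point with gain $\theta$ yields a labeling within a factor $1/\theta$ of it. □

## 6. Conclusions

The scenarios given by the dual multipliers of the affine rule have a guarantee that depends on the number of equations, which is also the dimension of the adjustable variable $w_x$. For concave objectives, their worst-case gain is of order $1/m$. For general objectives, one conditional gradient step before the selection gives the same order, and under ETH no polynomial-time method improves the exponent. This step costs at most $n$ additional linear optimization problems.

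Several questions remain. Our proofs do not cover other ways of breaking ties among worst-case scenarios, the static rule, or the hybrid rule with constant $u_x$ and $Q^+\ne0$. The constants in Theorems 2 and 3 are not optimized, and Algorithm 2 is not intended for practical use. We also do not know whether time $n^{O(r)}$ permits a gain of larger order than $r/m$.

## Appendices

### A. Finite Precision in Algorithm 2

Let $p$ be positive and rational, and put $D_\rho=\operatorname{Diag}(p_1/\rho_1,\dots,p_n/\rho_n)$. By (8), $H^\top H=(AD_\rho A^\top)^{-1}$. Hence $\rho$ is a fixed point of the map

$$\rho_j\mapsto\left((A^j)^\top(AD_\rho A^\top)^{-1}A^j\right)^{1/2},\qquad j=1,\dots,n.$$

This map is monotone and homogeneous of degree $1/2$. It therefore contracts the distance $\max_j|\ln(\rho_j/\rho_j')|$ by a factor $1/2$, as observed by Cohen and Peng (2015). The distance between $e$ and its image is polynomial in the input size. So the rounded iteration started at $e$ computes $k$ bits of $\rho$ in time polynomial in $k$ and the sizes of $A$ and $p$. The same then holds for $d^0$ and for

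$$d^i=\frac1{\rho_i}\left(e_i-D_\rho A^\top(AD_\rho A^\top)^{-1}A^i\right),\qquad\Phi(p)=m+\tfrac12\ln\det(AD_\rho A^\top).$$

To obtain a child, fix a basis of $A$, round the non-basic coordinates of $q$ to a dyadic grid, and solve $Ap'=b$ for the basic coordinates. Over all restarts, every node is at most $128r(2m\ln n+1)$ generations from the first root. Each generation decreases a coordinate by a factor of at most two. A single grid with polynomially many bits therefore gives the accuracy required in Step 2 throughout.

### B. The Number of Scenarios

**PROPOSITION 5.** *Let $\mathcal X$ be a product of $m$ unit simplices with $N\ge9m^2$ variables each, so that $n=mN$, and let $1\le r\le m$. If the range of every affine function on a finite set $\mathcal W\subset\mathcal X$ is at least $r/m$ times its range on $\mathcal X$, then $|\mathcal W|\ge n^{r/3}$.*

*Proof.* Choose one variable from each simplex, uniformly and independently, and let $\ell$ be their sum. Then $\ell$ is non-negative and has range $m$ on $\mathcal X$. For fixed $x\in\mathcal X$, the value $\ell(x)$ is a sum of independent random variables in $[0,1]$, with mean $m/N$. The Chernoff bound gives

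$$\Pr[\ell(x)\ge r]\le\left(\frac{3m}{Nr}\right)^r\le N^{-r/2}\le n^{-r/3}.$$

For every choice of $\ell$, some $x\in\mathcal W$ has $\ell(x)\ge r$. The union bound completes the proof. □

## References

Amr Rey, A., Palazuelos, C., and Villanueva, I. (2020). Optimal non-signalling violations via tensor norms. *Revista Matemática Complutense*, 33.

Ardestani-Jaafari, A. and Delage, E. (2021). Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing*, 33(3):1138–1161.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356.

Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441.

Bertsimas, D. and Bidkhori, H. (2015). On the performance of affine policies for two-stage adaptive optimization: a geometric perspective. *Mathematical Programming*, 153(2):577–594.

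Bertsimas, D. and Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2):491–531.

Bomze, I. M. and De Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24(2):163–185.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of STOC 2015*, pages 183–192.

Dinur, I. and Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proceedings of ITCS 2018*.

El Housni, O., Foussoul, A., and Goyal, V. (2021). LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

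Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110.

Hadjiyiannis, M. J., Goulart, P. J., and Kuhn, D. (2011). A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization. In *50th IEEE Conference on Decision and Control and European Control Conference*, pages 7386–7391.

Khademi, A. and Marandi, A. Quadratic optimization through the lens of adjustable robust optimization. Manuscript.

Konno, H. (1976). A cutting plane algorithm for solving bilinear programs. *Mathematical Programming*, 11(1):14–27.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212.

Lindenstrauss, J. and Tzafriri, L. (1977). *Classical Banach Spaces I*. Springer.

Pardalos, P. M. and Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1(1):15–22.

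Postek, K. and den Hertog, D. (2016). Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing*, 28(3):553–574.

Selvi, A., Ben-Tal, A., Brekelmans, R., and den Hertog, D. (2022). Convex maximization via adjustable robust optimization. *INFORMS Journal on Computing*, 34(4):2091–2105.

Vavasis, S. A. (1993). Polynomial time weak approximation algorithms for quadratic programming. In *Complexity in Numerical Optimization*. World Scientific.

Ye, Y. (1992). On affine scaling algorithms for nonconvex quadratic programming. *Mathematical Programming*, 56:285–300.

Ye, Y. (1999). Approximating quadratic programming with bound and quadratic constraints. *Mathematical Programming*, 84:219–226.

Zhen, J., Marandi, A., de Moor, D., den Hertog, D., and Vandenberghe, L. (2022). Disjoint bilinear optimization: A two-stage robust optimization perspective. *INFORMS Journal on Computing*, 34(5):2410–2427.
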